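# UNDER CLIENT HETEROGENEITY, FLATNESS HELPS ONLY UP TO THE FIRST UNPERTURBED LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) is widely used to improve generalization in federated learning (FL), and recent methods lower its cost by perturbing only a few layers. We determine how much of the statistical value of flatness survives this restriction. Consider networks of depth $L$ with Lipschitz activations and layer norms at most $\kappa$. Suppose that one of them classifies accurately under every client-specific perturbation of any $k$ layers. We show that the minimax number of heterogeneous clients needed to learn a global model scales as $\kappa^{2(L-1-k)}$, up to a logarithmic factor, once clients hold polynomially many examples. If the first layer is never selected, it scales as $\kappa^{2(L-1)}$, as it does without SAM, even when all other layers are perturbed. The lower bounds hold for every learning algorithm and at a constant radius. Heterogeneity causes this loss: with IID clients, omitting the first layer leaves the sample complexity polynomial. We also show that local flatness of the whole model needs exponentially fewer clients than global flatness.

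## 1 INTRODUCTION

Federated learning trains one global model on data held by many clients McMahan et al. (2017). The clients follow different distributions, and the model should also serve clients that took no part in training Yuan et al. (2022).

SAM seeks parameters whose loss stays small under a worst-case weight perturbation Foret et al. (2021). FedSAM lets each client compute its own perturbation Qu et al. (2022). FedLSAM restricts this perturbation to the $k$ layers with the largest global updates Anonymous (2027). Its authors report that these layers lie mostly near the output and that selecting them improves accuracy on non-IID benchmarks. Their theory concerns the training gradient, so it leaves open whether flatness in a few layers can replace flatness in all layers as a reason for generalization.

There are grounds for optimism. The all-layer margin bound of Wei & Ma (2020), applied to blocks of consecutive layers, pays only for the norm product within a block. However, that bound perturbs each example separately. A federated client applies one perturbation to many examples.

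In this paper, we show that this difference changes the answer. *With heterogeneous clients, flatness in the layers after the first unperturbed layer has no worst-case statistical value.* The results are as follows.

- **Minimax rate.** For every family of permitted layer sets, the sample complexity is determined by the longest initial segment of the network that one set covers (Theorems 1 and 2).
- **Local and global flatness.** When all layers are perturbed, local flatness gives a polynomial sample complexity and global flatness gives an exponential one (Corollary 3).
- **IID and non-IID clients.** When all layers except the first are perturbed, the sample complexity is polynomial for IID clients and exponential for heterogeneous clients (Theorems 2 and 4).

The main contribution is the lower bound. It uses an expander graph to build a network that amplifies an exponentially weak signal through arbitrarily many perturbed layers.

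## 2 RELATED WORK

### 2.1 Generalization of Federated SAM

The generalization bound for FedSAM contains the product of the spectral norms of all layers Qu et al. (2022). The bound of Foret et al. (2021) depends on the parameter count. That paper also observes that sharing a perturbation among fewer examples improves accuracy, an effect studied further by Andriushchenko & Flammarion (2022). Many federated methods move in the opposite direction and approximate a single global perturbation Sun et al. (2023); Fan et al. (2024); Liu et al. (2026). Sun & Tao (2026) compare the values of the local and global objectives. We compare the numbers of clients that they require.

### 2.2 Selective Perturbation and Margin Bounds

Partial perturbation has been studied for normalization layers Mueller et al. (2023) and for adaptively selected layers Lee (2024); Cheng et al. (2026). Tsai et al. (2021) bound the change in margin when a subset of layers is perturbed. For output margins, dependence on the norm product is unavoidable Bartlett et al. (2017); Golowich et al. (2018).

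The closest work is Wei & Ma (2020), who remove this product by perturbing every layer on each example. We adopt a version of their covering condition. Theorem 1 extends to shared perturbations their argument that a perturbed network can imitate a nearby one. To our knowledge, neither a matching lower bound nor a separation between IID and non-IID clients was known for these objectives.

## 3 METHOD

### 3.1 Federated Learning with Layer-wise Flatness

A model $\mathbf x=(\mathbf x^1,\dots,\mathbf x^L)$ has $L\ge2$ layers. The matrix $\mathbf x^l=[W_l\ \ w_l]$ contains the weights and bias of layer $l$. On an input $z$ with $\|z\|\le1$, the model computes

$$h_0=z,\qquad h_l=\sigma_l(W_lh_{l-1}+w_l),\qquad f_{\mathbf x}(z)=\psi(h_L).$$

A client is a tuple $Z=((z_i,y_i))_{i\le b}$ with labels $y_i\in\{\pm1\}$. We observe $m$ independent clients from an arbitrary distribution $P$. We call the clients *IID* if $P=\mathcal D^b$ for a distribution $\mathcal D$ on examples. The error on a new client is

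$$\mathrm{err}(f)=\mathbb E_{Z\sim P}\ \frac1b\sum_{i=1}^b\mathbb 1\{y_if(z_i)\le0\}.$$

A *learner* maps the observed clients to a classifier of single inputs. It may be randomized, and its output need not be a network.

Let $\mathcal M$ be a nonempty family of subsets of $[L]$, called masks. The local SAM loss at radius $r$ is

$$\ell_{\mathcal M}(\mathbf x;Z)=\max_{S\in\mathcal M}\ \max_{\substack{\|\Delta\|_F\le r\\ \Delta^l=0\ (l\notin S)}}\ \frac1b\sum_{i=1}^b\mathbb 1\{y_if_{\mathbf x+\Delta}(z_i)\le r\}.\tag{1}$$

We use $r$ as the output margin too, so $\mathcal M=\{\emptyset\}$ gives the usual margin loss. Write $R_{\mathcal M}(\mathbf x)$ for the expectation of (1) and $\widehat R_{\mathcal M}(\mathbf x)$ for its average over the observed clients. Finally, define

$$\pi=\max\{j\le L-1:\ [j]\subseteq S\text{ for some }S\in\mathcal M\},\qquad H=\kappa^{L-1-\pi},\tag{2}$$

where $[0]=\emptyset$ and $\kappa$ is the norm bound below. The symbols $c_0$ and $C$ denote positive absolute constants whose values may change.

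### 3.2 Sample Complexity Analysis

We consider model classes $\mathcal X$ of any finite width that satisfy two assumptions.

**Assumption 1** (Lipschitz layers). *The activations $\sigma_l$ and the readout $\psi$ are fixed and 1-Lipschitz. Each $\sigma_l$ takes values in the Euclidean unit ball. Every model has $\|W_l\|_{\rm op}\le\kappa$, where $\kappa\ge2$.*

**Assumption 2** (Layer complexity). *For every $l$ and $t>0$, the set $\{\mathbf x^l:\mathbf x\in\mathcal X\}$ can be partitioned into at most $\exp(B^2/t^2)$ sets of operator-norm diameter at most $t$.*

For example, an entrywise $\ell_1$ ball of radius $\rho$ around a reference model of width $d$ has $B=O(\rho\sqrt{\log d})$; see Wei & Ma (2020). The Appendix contains all proofs.

**Theorem 1** (upper bound). *Under Assumptions 1–2, for every $P$, with probability at least $1-\delta$, all $\mathbf x\in\mathcal X$ satisfy*

$$\mathrm{err}(f_{\mathbf x})\le\widehat R_{\mathcal M}(\mathbf x)+\sqrt{\frac{B^2(65H^2+b\pi^2)/r^2+\log(1/\delta)}{2m}}.$$

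This bound uses only the first $\pi$ layers of one mask. Our main result shows that no learner can make use of the remaining flatness in the worst case.

**Theorem 2** (minimax lower bound). *Let $\kappa\ge2$, $B>0$, $0<r\le1/50$, $0<\gamma<1$ and $b\ge(CL\log\kappa/\gamma)^C$. Suppose that $[L]\notin\mathcal M$. There is a class $\mathcal X$ satisfying Assumptions 1–2 with the following property. For every learner and every*

$$1\le m\le\frac{c_0B^2H^2}{r^2\log(bH)},$$

*there is a client distribution $P$ such that $\min_{\mathbf x\in\mathcal X}R_{\mathcal M}(\mathbf x)\le\gamma$, while the learner has expected error at least $0.45$.*

**Remark 1** (Tightness). Take $\gamma=0.01$ and suppose that $H^2\ge b\pi^2$ and $B\ge r$. By Theorem 1 and Hoeffding's inequality, a minimizer of $\widehat R_{\mathcal M}$ reaches expected error $0.1$ from $O(B^2H^2/r^2)$ clients. The bounds therefore agree in $B$, $r$ and $H$ up to the factor $\log(bH)$.

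**Remark 2** (Adaptive selection). If $\mathcal M$ contains all sets of $k<L$ layers, then (1) dominates the loss of every rule that selects $k$ layers. This includes random, client-specific and update-norm rules, with exact or one-step ascent. Theorem 2 applies to all of them with $\pi=k$.

**Remark 3** (Mechanism). In the hard instance, a client is a vertex of a bipartite expander. Its examples are the incident edges, and its label is its side of the graph. An unperturbed layer writes a tiny mark at this vertex, and each example copies the mark into a private coordinate. The perturbation is easily large enough to erase all these copies. However, it is shared, so each example also receives the changes aimed at the other examples. Those changes identify the vertex, and expansion prevents decoys from hiding it.

### 3.3 Global Perturbation Analysis

The global SAM objective applies one perturbation to all clients. With every layer perturbed, it is

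$$R_{\rm glob}(\mathbf x)=\sup_{\|\Delta\|_F\le r}\ \mathbb E_{Z\sim P}\ \frac1b\sum_{i=1}^b\mathbb 1\{y_if_{\mathbf x+\Delta}(z_i)\le r\}.$$

**Corollary 3** (global flatness). *Take the parameters of Theorem 2, set $H=\kappa^{L-1}$, and suppose that $B^2\ge Cr^2\log(bH)/\gamma$. Then its conclusion holds with the condition $\min_{\mathbf x}R_{\rm glob}(\mathbf x)\le2\gamma$ in place of $\min_{\mathbf x}R_{\mathcal M}(\mathbf x)\le\gamma$.*

In contrast, Theorem 1 needs only $O(1+bL^2B^2/r^2)$ clients under local flatness of all layers.

### 3.4 Analysis for IID Clients

The next result shows that Theorem 2 depends on heterogeneity.

**Theorem 4** (IID clients). *Under Assumptions 1–2, suppose that a mask in $\mathcal M$ contains $\{l_1,\dots,l_2\}$, where $l_1\le l_2$. Let $G=\max\{\kappa^{l_1-1},\kappa^{L-1-l_2}\}$ and $0<\varepsilon<1$. If*

$$m\ge\frac{C}{\varepsilon^2}\left(1+\frac{B^2L^2b^2G^2}{r^2\varepsilon^2}\right),$$

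*then there is a learner with expected error at most $2\inf_{\mathbf x}R_{\mathcal M}(\mathbf x)+2\varepsilon$ for all IID client distributions.*

**Remark 4** (Test-time adaptation). The proof gives the same guarantee for arbitrary $P$ if a new client may label its $b$ inputs jointly. For these masks, access to the client's unlabeled data can therefore save an exponential factor over any single global classifier.

The learner in Theorem 4 does more than return a flat network. The next proposition shows that a flat network can overfit even with IID clients and ordinary ReLU units.

**Proposition 5** (ReLU networks). *Let $\kappa\ge2$, $B\ge1$, $b\ge2$ and $0<r\le1/(50\kappa)$. Suppose that no mask contains layer 1 and that*

$$1\le m\le\frac{\kappa^{L-1}e^{-r\sqrt L}}{60rb^6}.$$

*There are a class of ReLU networks satisfying Assumptions 1–2, an IID client distribution and a data-dependent model $\hat{\mathbf x}$ with $\mathbb E\widehat R_{\mathcal M}(\hat{\mathbf x})\le2/b$ and $\mathrm{err}(f_{\hat{\mathbf x}})\ge0.9$.*

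## 4 COMPARISON OF LAYER-SELECTION CRITERIA

Table 1: The worst-case number of clients is $\kappa^{2E}$, up to factors polynomial in $L$, $b$, $B/r$ and $\log\kappa$. Here $1\le k<L$, and the lower bounds require the conditions of Section 3.

| Perturbation | Layers | Clients | Exponent $E$ |
|---|---|---|---|
| None | – | non-IID | $L-1$ |
| Global | all | non-IID | $L-1$ |
| Local | last $k$ | non-IID | $L-1$ |
| Local | one middle layer | non-IID | $L-1$ |
| Local | first $k$, or every set of $k$ | non-IID | $L-1-k$ |
| Local | all | non-IID | $0$ |
| Local | last $k$ | IID | at most $L-k$ |
| Local | one middle layer | IID | at most $\lfloor(L-1)/2\rfloor$ |

**Impact of the Number of Layers** – For fixed $\kappa$ and heterogeneous clients, a sample complexity polynomial in depth requires perturbing all but $O(\log L)$ layers.

**Impact of Their Position** – Output-side selection saves computation because the ascent pass stops early. Any such selection omits layer 1 and has the same exponent as no perturbation. Its observed benefits must therefore rely on properties of the data, architecture or optimizer beyond flatness and Assumptions 1–2.

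## 5 CONCLUSION

We determined the minimax sample complexity of layer-selective flatness in heterogeneous FL up to a logarithmic factor. Only the perturbed layers that precede the first omitted layer improve it. We also obtained exponential separations between local and global flatness and between IID and non-IID clients.

**Limitations and Future Work** – These are worst-case results and do not predict benchmark accuracy. The networks in Theorem 2 are exponentially wide and use Lipschitz activations that are not coordinatewise. For ReLU networks we prove only the weaker Proposition 5. The upper bounds use the exact maximum in (1) and are not computationally efficient. The minimax rate for IID clients and masks with several separate blocks remains open.

## A APPENDIX

- Section A.1 proves Theorem 1.
- Section A.2 proves Theorem 2 and Corollary 3.
- Section A.3 proves Theorem 4 and Proposition 5.

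### A.1 UPPER BOUND

Given diameters $t_1,\dots,t_L$, Assumption 2 partitions $\mathcal X$ into at most $\exp(\sum_lB^2/t_l^2)$ *cells*. Two models in one cell satisfy $\|\mathbf x^l-\mathbf x'^l\|_{\rm op}\le t_l$ for every $l$.

**Lemma 6** (imitation). *Let $\mathbf x,\mathbf x'$ lie in one cell.*

*(a) For any $b$ inputs to layer $l$, there is $\Delta^l$ with $\|\Delta^l\|_F\le\sqrt b\,t_l$ such that $\mathbf x^l+\Delta^l$ and $\mathbf x'^l$ agree on these inputs.*

*(b) If both models run unperturbed from the same activation $h_j$, their pre-activations at layer $l>j$ differ by at most $\sqrt2\sum_{i=j+1}^lt_i\kappa^{l-i}$.*

*Proof.* For (a), take $\Delta^l=(\mathbf x'^l-\mathbf x^l)\Pi$, where $\Pi$ projects onto the span of the $b$ augmented inputs $(h,1)$. This matrix has rank at most $b$ and operator norm at most $t_l$. For (b), layer $i$ multiplies the current difference by at most $\kappa$ and adds at most $t_i\|(h,1)\|\le\sqrt2t_i$. □

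*Proof of Theorem 1.* Choose

$$t_l=\frac r{\sqrt{b\pi}}\quad(l\le\pi),\qquad t_l=\frac r6\Big(\frac34\Big)^{l-\pi-1}\kappa^{l-L}\quad(l>\pi).$$

Since $\kappa\ge2$, the logarithm of the number of cells is at most

$$\frac{B^2}{r^2}\Big(b\pi^2+36H^2\sum_{j\ge0}(4/9)^j\Big)\le\frac{B^2}{r^2}(b\pi^2+65H^2).$$

Fix a client $Z$ and models $\mathbf x,\mathbf x'$ in a cell $\mathcal C$. Apply Lemma 6(a) successively to layers $1,\dots,\pi$. This gives a permitted perturbation $\Delta$ under which $\mathbf x$ reproduces the activations $h_\pi$ of $\mathbf x'$ on all of $Z$. By Lemma 6(b), the outputs differ by at most $4\sqrt2r/6<r$.

Thus $y_if_{\mathbf x'}(z_i)\le0$ implies $y_if_{\mathbf x+\Delta}(z_i)\le r$. Let $F_{\mathcal C}(Z)$ be the largest error on $Z$ of a model in $\mathcal C$. For every $\mathbf x\in\mathcal C$, we have

$$\mathrm{err}(f_{\mathbf x})\le\mathbb EF_{\mathcal C},\qquad F_{\mathcal C}(Z)\le\ell_{\mathcal M}(\mathbf x;Z).$$

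Hoeffding's inequality for $F_{\mathcal C}$ and a union bound over the cells complete the proof. □

### A.2 LOWER BOUND

We use three published results.

1. For every $b\ge3$ and $j\ge0$, there is a simple connected $b$-regular bipartite graph with $2^jb$ vertices on each side whose adjacency eigenvalues other than $\pm b$ have magnitude at most $2\sqrt{b-1}$ Marcus et al. (2015).
2. A 1-Lipschitz map from a subset of a Euclidean space into another Euclidean space has a 1-Lipschitz extension to the whole space Kirszbraun (1934).
3. For a class of VC dimension $O(D)$ and $b$ independent samples, all empirical frequencies are within $C\sqrt{(D+u)/b}$ of their probabilities, except with probability $e^{-u}$. This is the VC inequality combined with bounded differences Vershynin (2018).

Set

$$\nu=\frac1{8L},\qquad\beta=\frac{1-2\nu}{1+2\nu},\qquad\zeta=\frac\gamma{4L},\qquad\mu=\Big(\frac4b\Big)^{1/4}\le\frac12.$$

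Then $\beta^L\ge(1-4\nu)^L\ge1/2$. Let $T$ be the least integer with $\mu^T\le1/(18H^2)$.

Take the smallest graph from the first result whose side size $N$ is at least $\mu^{-2T}$. Then $\log(2N)\le C\log(bH)$. Its vertex set is $V=V_+\cup V_-$, and $A$ denotes its adjacency matrix divided by $b$. We weight vertices by the truncated Green's function

$$\Gamma=\sum_{t=0}^{T-1}(A/\mu)^t.$$

**Lemma 7** (vertex weights). *Entrywise, $0\le\Gamma-I\le4\mu$ and $A\Gamma\le\mu\Gamma+2\mu^{T+1}$.*

*Proof.* The eigenvalues $\pm1$ together contribute at most $1/N$ to an entry of $A^t$. All other eigenvalues have magnitude at most $\mu^2$. For $1\le t\le T$, the entries of $A^t$ are therefore at most $1/N+\mu^{2t}\le2\mu^{2t}$. Summing $2\mu^t$ over $t\ge1$ proves the first claim. The second follows from $A\Gamma=\mu(\Gamma-I+(A/\mu)^T)$. □

**Lemma 8** (edge code). *There are $D\le C\log(bH)$ and unit vectors $\varphi_e\in\mathbb R^D$, one per edge, with pairwise distances at least 1 and the following property. Put $\xi_e=(1,\varphi_e)$ and $s=c_0\zeta/D$. For every vertex $v$ and every matrix $Q$ with $D+1$ columns, all but at most $\zeta b$ edges at $v$ satisfy $\|Q\xi_e\|\ge s\|Q\|_F$.*

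*Proof.* Draw the vectors independently and uniformly from the sphere, with $D=\lceil C\log(bH)\rceil$. A given pair has inner product above $1/2$ with probability at most $e^{-D/8}$. A union bound gives the separation with probability at least $3/4$.

For a unit vector $a=(a_0,a')$ and $t\le1/4$, consider the slab $|a_0+\langle a',\varphi\rangle|\le t$. If $\|a'\|\le1/2$, it misses the sphere. Otherwise $\langle a',\varphi\rangle$ has density at most $C\sqrt D$. For $t=c_0\zeta/\sqrt D$, the slab thus has probability at most $\zeta/2$.

Slabs have VC dimension $O(D)$, and the hypothesis on $b$ gives $b\ge C(D+\log N)/\zeta^2$. By the third result and a union bound over vertices, with probability at least $3/4$ each such slab contains at most $\zeta b$ edges at every vertex.

Fix a code with both properties. If $a$ is a top right singular vector of $Q$, then $\|Q\xi_e\|\ge\|Q\|_F|\langle a,\xi_e\rangle|/\sqrt{D+1}$. This proves the claim. □

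Since $D\le C(\log b+L\log\kappa)$ and $\mu=(4/b)^{1/4}$, the hypothesis on $b$ also ensures

$$\frac1s\sqrt{\frac{2\mu}\zeta}\le\frac\nu{12}.\tag{3}$$

In particular, $\sqrt\mu\le\nu/12$ and $288/(s\nu)^2\le\zeta/\mu\le\zeta b$.

**The decoder** – Give each vertex $u$ a storage coordinate $(u,0)$ and a private coordinate $(u,e)$ for each edge $e\ni u$. Let $\Omega$ be the Euclidean space with these coordinates. We write $\mathbf 1_j$ for a coordinate vector. For $\omega\in\Omega$, let $\omega_u$ be the block belonging to $u$, and define the seminorms

$$p_v(\omega)=\Big(\sum_u\Gamma_{vu}\|\omega_u\|^2\Big)^{1/2}.$$

Lemma 7 gives $\|\omega_v\|\le p_v(\omega)\le\sqrt{1+4\mu}\,\|\omega\|$. For $e=\{u,w\}$, define $\mathrm{Dec}_e:\Omega\to\Omega$ by

$$\mathrm{Dec}_e(\omega)_{(u,e)}=\frac1{1+2\nu}\ \mathrm{clip}_{[0,\,1-2\nu]}\big(p_u(\omega)-\nu p_w(\omega)-\nu\big).$$

The coordinate $(w,e)$ is defined symmetrically, and all other coordinates are zero.

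Two distinct rows of $\Gamma$ sum entrywise to at most $1+8\mu$. Hence $\omega\mapsto(p_u,p_w)$ is $\sqrt{1+8\mu}$-Lipschitz. The Lipschitz constant of $\mathrm{Dec}_e$ is therefore at most $(1+\nu)\sqrt{1+8\mu}/(1+2\nu)\le1$.

The next lemma is the central step. The matrix $M$ represents the shared perturbation and may be exponentially larger than the marks $a_e$.

**Lemma 9** (decoding under a shared perturbation). *Let $J$ be a set of edges at $v$. For $e\in J$, let*

$$\omega^e=a_e\mathbf 1_{(v,e)}+M\xi_e+\rho_e,$$

*where $a_e\in[0,1]$, $\|M\|_F\le3H$ and $\sum_{e\in J}\|\rho_e\|^2\le1$. After removing at most $4\zeta b$ edges from $J$, every remaining edge satisfies*

$$\mathrm{Dec}_e(\omega^e)=a'_e\mathbf 1_{(v,e)},\qquad a'_e\in[0,\beta].$$

*Moreover, $a'_e=\beta$ if $a_e=1$ or if $\omega^e_{(v,0)}\ge1$.*

*Proof.* Let $M_u$ consist of the rows of $M$ belonging to $u$. Put $q_w^2=\sum_u\Gamma_{wu}\|M_u\|_F^2$ and $q=q_v$. Write $v_e$ for the endpoint of $e$ other than $v$. Lemma 7 and the choice of $T$ give

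$$\frac1b\sum_{e\ni v}q_{v_e}^2\le\mu q^2+2\mu^{T+1}\|M\|_F^2\le\mu(q^2+1).$$

We keep the edges for which

$$q_{v_e}^2\le\frac{\mu(q^2+1)}\zeta,\qquad p_v(M\xi_e)\ge sq,\qquad\|\rho_e\|\le\frac\nu4.\tag{4}$$

Each condition removes at most $\zeta b$ edges. The first uses Markov's inequality. The second uses Lemma 8 for the matrix with row blocks $\sqrt{\Gamma_{vu}}M_u$. The third uses $16/\nu^2\le\zeta b$.

**Bounding the wrong endpoint.** By (4) and the triangle inequality,

$$p_v(\omega^e)\ge sq-\sqrt{1+4\mu}\,(1+\nu/4)\ge sq-2.\tag{5}$$

Thus $q+1\le(p_v(\omega^e)+3)/s$. We also have $p_{v_e}(\mathbf 1_{(v,e)})\le2\sqrt\mu$ and $p_{v_e}(M\xi_e)\le\sqrt2q_{v_e}$. Using (3) and (4),

$$\begin{aligned}p_{v_e}(\omega^e)&\le2\sqrt\mu+\sqrt{2\mu/\zeta}\,(q+1)+\frac\nu2\\&\le\frac\nu6+\frac\nu{12}\big(p_v(\omega^e)+3\big)+\frac\nu2\ \le\ \nu p_v(\omega^e)+\nu.\end{aligned}\tag{6}$$

The decoder therefore outputs zero at $(v_e,e)$, which proves the first claim.

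**Bounding the correct endpoint.** We show that $p_v(\omega^e)\ge1-\nu/2$ in the two stated cases. This is immediate if $\omega^e_{(v,0)}\ge1$, and it follows from (5) if $sq\ge3$.

Suppose that $sq<3$. Since $\Gamma_{vv}\ge1$,

$$\sum_{e\in J}(M\xi_e)_{(v,e)}^2\le2\|M_v\|_F^2\le2q^2<18/s^2.$$

Remove the edges with $|(M\xi_e)_{(v,e)}|>\nu/4$. There are at most $288/(s\nu)^2\le\zeta b$ of them. Every remaining edge with $a_e=1$ has $p_v(\omega^e)\ge\omega^e_{(v,e)}\ge1-\nu/2$.

Finally, (6) gives

$$p_v(\omega^e)-\nu p_{v_e}(\omega^e)-\nu\ge(1-\nu^2)(1-\nu/2)-\nu^2-\nu\ge1-2\nu.$$

Hence $a'_e=\beta$. □

**The networks** – Set $g_l=1$ for $l\le\pi+1$ and $g_l=\kappa$ otherwise, so that $\prod_lg_l=H$. Define the amplitudes

$$\lambda_0=\frac{2r}{\beta^LH},\qquad\Lambda_l=g_l\lambda_{l-1},\qquad\lambda_l=\beta\Lambda_l.$$

They satisfy

$$\lambda_0\le4r/H,\qquad\lambda_l\le4r,\qquad\Lambda_l\ge2r/H,\qquad\lambda_L=2r.\tag{7}$$

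Let $n=\lfloor B^2/(36\lambda_0^2\log(2N))\rfloor$. For a small enough constant in Theorem 2, its condition on $m$ implies $m\le n/10$.

Every layer acts on $\mathbb R^{n+D}\oplus\Omega^n$. We call these the address block and the signal block. For $c\in[n]$ and an edge $e$, define

$$\chi_{c,e}=\tfrac12(\mathbf 1_c,\varphi_e),\qquad z_{c,e}=(\chi_{c,e},0).$$

Addresses have norm $1/\sqrt2$ and pairwise distances at least $1/2$.

There is one model $\mathbf x_{\mathbf v}$ for each $\mathbf v=(v_1,\dots,v_n)\in V^n$. Its biases are zero. The matrix $W_l$ multiplies the address block by $3/2$ and the signal block by $g_l$. For $l\le\pi+1$ and each $c$, it also has an entry $4\Lambda_l$ from address coordinate $c$ to coordinate $(v_c,0)$ in the $c$-th copy of $\Omega$.

To define $\sigma_l$, first consider points whose address block lies within $2r$ of some $\frac32\chi_{c,e}$. These regions are disjoint. On such a region, $\sigma_l$ outputs the address $\chi_{c,e}$, replaces the $c$-th signal component $\omega$ by $\Lambda_l\mathrm{Dec}_e(\omega/\Lambda_l)$, and sets the other components to zero.

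This map is 1-Lipschitz within each region. For two regions whose addresses are at distance $d\ge1/2$, the inputs are at least $\frac32d-4r$ apart and the outputs are at most $d+8r$ apart. Since $12r\le1/4$, the map is 1-Lipschitz on the union. Its values lie in the unit ball. Extend it by Kirszbraun's theorem and compose with projection onto that ball. The resulting $\sigma_l$ does not depend on $\mathbf v$.

The readout $\psi$ takes the largest signal coordinate belonging to $V_+$, subtracts the largest belonging to $V_-$, and divides by $\sqrt2$. It is 1-Lipschitz.

**Checking the assumptions** – For $l\le\pi+1$, we have $\Lambda_l\le\lambda_0$ and $\|W_l\|_{\rm op}\le3/2+4\lambda_0\le2$. The other layers have norm $\kappa$. Thus Assumption 1 holds.

Each layer has at most $(2N)^n$ possible matrices. The difference of two has orthogonal columns of norm at most $4\sqrt2\lambda_0<6\lambda_0$. For $t\ge6\lambda_0$, one set suffices in Assumption 2. For smaller $t$, singletons suffice because $n\log(2N)\le B^2/t^2$.

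**The clients** – Client $c$ holds the $b$ inputs $z_{c,e}$ with $e\ni v_c$. Their common label is $+1$ if $v_c\in V_+$ and $-1$ otherwise. Let $P_{\mathbf v}$ be uniform on these $n$ clients.

**Lemma 10** (one intact row suffices). *Fix $c$ and a perturbation with $\|\Delta^l\|_F\le r$ for every $l$. Suppose that, for some $l_0\le\pi+1$, the row of $\Delta^{l_0}$ for coordinate $(v_c,0)$ in copy $c$ has norm at most $\Lambda_{l_0}/2$. Then $yf_{\mathbf x_{\mathbf v}+\Delta}(z)>r$ for all but at most $\gamma b$ examples $(z,y)$ of client $c$.*

*Proof.* Write $v=v_c$. We construct nested sets $J_l$ of edges at $v$, with $|J_l|\ge(1-4l\zeta)b$, such that for $e\in J_l$,

$$h_l=(\chi_{c,e},\ \lambda_la_{l,e}\mathbf 1_{(v,e)}),\qquad a_{l,e}\in[0,1],\tag{8}$$

with the signal in copy $c$. We also show that $a_{l,e}=1$ for $l\ge l_0$. At $l=0$, all edges qualify with $a_{0,e}=0$.

Assume (8) at layer $l-1$. The perturbation moves each pre-activation by at most $\sqrt2r$, so the explicit formula for $\sigma_l$ applies. The $c$-th signal component of the pre-activation, divided by $\Lambda_l$, is

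$$\omega^e=a_{l-1,e}\mathbf 1_{(v,e)}+M\xi_e+\rho_e.$$

Here $M$ collects the contributions of the address and bias columns of $\Delta^l$, together with the stored term $2\cdot\mathbf 1_{(v,0)}$ when $l\le\pi+1$. It does not depend on $e$, and (7) gives $\|M\|_F\le2+2r/\Lambda_l\le3H$.

The vector $\rho_e$ is a part of column $(v,e)$ of $\Delta^l$, multiplied by $a_{l-1,e}/g_l\le1$. Different edges use different columns, so $\sum_e\|\rho_e\|^2\le r^2\le1$.

Lemma 9 now gives $J_l$ and (8). At $l=l_0$, the hypothesis gives $\omega^e_{(v,0)}\ge2-\sqrt2/2>1$, so $a_{l_0,e}=1$. Lemma 9 preserves this value at every later layer.

For $e\in J_L$, the margin is $\lambda_L/\sqrt2=\sqrt2r>r$. At most $4L\zeta b=\gamma b$ edges have been removed. □

*Proof of Theorem 2.* By (2) and $[L]\notin\mathcal M$, every mask omits a layer $l_0\le\pi+1$. Lemma 10 applies to every client and every permitted perturbation. Hence $R_{\mathcal M}(\mathbf x_{\mathbf v})\le\gamma$ under $P_{\mathbf v}$.

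Draw $\mathbf v$ uniformly from $V^n$. With probability at least $1-m/n$, the test client's index $c$ is absent from the sample. Given such a sample and index, $v_c$ is uniform on $V$. The test input reveals only $c$ and a uniform edge at $v_c$. By regularity, the two endpoints of this edge are equally likely to be $v_c$, and they have opposite labels.

The expected error, averaged over $\mathbf v$, is therefore at least $\frac12(1-m/n)\ge0.45$. Some $\mathbf v$ attains this average. □

*Proof of Corollary 3.* Use the construction with $\pi=0$, and fix one perturbation with $\|\Delta\|_F\le r$. Different clients have different storage rows in layer 1. Since $\Lambda_1/2\ge r/H$, at most $H^2$ of these rows have norm above $\Lambda_1/2$. Lemma 10 applies to all other clients, so $R_{\rm glob}(\mathbf x_{\mathbf v})\le\gamma+H^2/n$. The condition on $B$ gives $H^2/n\le\gamma$. The bound on the learner's error is unchanged. □

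### A.3 IID CLIENTS

The proof of Theorem 4 combines a smoothing argument, as in Cohen et al. (2019), with the exchangeability argument of Haussler et al. (1994). Use cells with all diameters equal to $t=\varepsilon r/(3bG\sqrt L)$. Their number $K$ satisfies $\log K\le9B^2L^2b^2G^2/(\varepsilon r)^2$.

**Lemma 11** (agreement on a common client). *Let $\mathbf x,\mathbf x'$ lie in one cell. If $Z$ and $Z'$ have the same inputs and have labels $y$ and $y'$, then*

$$\frac1b\sum_i\mathbb 1\{y_i\ne y'_i\}\le\ell_{\mathcal M}(\mathbf x;Z)+\ell_{\mathcal M}(\mathbf x';Z')+\varepsilon.$$

*Proof.* Let $u_i,u'_i$ be the pre-activations of the two models at layer $l_1$. Lemma 6(b) gives $\|u_i-u'_i\|\le3tG$.

Draw $\delta$ uniformly from the ball of radius $r/2$ in the span of these differences, which has dimension at most $b$. Two such balls with centers at distance $d\le r$ have a ball of radius $(r-d)/2$ in their intersection. Thus the laws of $u_i+\delta$ and $u'_i+\delta$ have total variation distance at most $3btG/r\le\varepsilon$.

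Let $\Phi(u)$ be the output of $\mathbf x'$ when its pre-activation at layer $l_1$ is $u$. Adding $\delta$ to that layer's bias is permitted, so

$$\frac1b\sum_i\Pr\{y'_i\Phi(u'_i+\delta)\le0\}\le\ell_{\mathcal M}(\mathbf x';Z').$$

For each $\delta$, add it to the same bias of $\mathbf x$, and use Lemma 6(a) to imitate $\mathbf x'$ on layers $l_1+1,\dots,l_2$. The total perturbation has norm at most $r/2+t\sqrt{bL}\le r$. By Lemma 6(b), the resulting output is within $3tG\le r$ of $\Phi(u_i+\delta)$. Therefore

$$\frac1b\sum_i\Pr\{y_i\Phi(u_i+\delta)\le0\}\le\ell_{\mathcal M}(\mathbf x;Z).$$

Whenever $y_i\ne y'_i$, the two probabilities for index $i$ sum to at least $1-\varepsilon$. Adding the inequalities proves the lemma. □

*Proof of Theorem 4.* Each cell $\mathcal C$ defines a rule for labeling $b$ inputs jointly: choose the labels that minimize $\min_{\mathbf x'\in\mathcal C}\ell_{\mathcal M}(\mathbf x';Z')$. For $\mathbf x\in\mathcal C$, the minimum is at most $\ell_{\mathcal M}(\mathbf x;Z)$, where $Z$ carries the true labels. By Lemma 11, the rule has expected error at most $2R_{\mathcal M}(\mathbf x)+\varepsilon$.

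Select the rule with the smallest error on the first $m-1$ clients. Hoeffding's inequality bounds its expected excess error over the best rule by $C\sqrt{\log(2K)/(m-1)}\le\varepsilon$. So far $P$ is arbitrary, which proves Remark 4.

To classify a single input $z$, choose a uniform position in the remaining client, replace its input by $z$, apply the selected rule, and return the label at that position. For IID clients, the modified client has law $\mathcal D^b$, independently of the position and of the selected rule. The expected error therefore equals that of the rule. □

*Proof of Proposition 5.* Put

$$H'=\kappa^{L-1}e^{-r\sqrt L},\qquad\theta=\frac{3r}{H'},\qquad q=b^3,\qquad n=q\Big\lfloor\frac1{\theta q^2}\Big\rfloor,\qquad h_*=\frac1{2(1+\kappa)}.$$

The condition on $m$ implies $n\ge1/(2\theta q)$ and $mb\le n/10$. Inputs are uniform on the coordinate vectors of $\mathbb R^n$, and every label is $+1$. Assign levels $p_j\in[q]$ to the coordinates, using each level equally often.

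For $J\subseteq[n]$, define a network with one unit per layer:

$$h_1=\Big(h_*+\theta\sum_{j\in J}p_jz_j\Big)_+,\qquad h_l=\big(\tfrac12-\kappa h_{l-1}\big)_+,\qquad f=|h_L-h_*|.$$

On the data, activations stay below 1 under all permitted perturbations, so truncating the ReLU at 1 to meet Assumption 1 changes nothing. The $2^n$ first-layer rows have norms and diameter at most $\theta q\sqrt n\le1/\sqrt n$. This gives Assumption 2 with $B=1$.

Let $J$ be the set of observed coordinates. Outside $J$, we have $h_l=h_*$ for every $l$, so $f=0$. The error is thus at least $0.9$.

Fix a permitted perturbation. If $|h_{l-1}-h_*|\ge h_*$, then

$$|h_l-h_*|\ge\min\{h_*,\ \kappa h_*-\sqrt2r\}=h_*>r.$$

An example with $f\le r$ must therefore keep every unit active. All such examples pass from $h_1$ to $h_L$ through the same affine map. Its slope has magnitude at least

$$\prod_{l\ge2}(\kappa-\|\Delta^l\|_F)\ge\kappa^{L-1}\exp\Big(-\sum_l\|\Delta^l\|_F\Big)\ge H'.$$

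Two observed examples with different levels would then have values of $h_L$ at least $3r$ apart, so they cannot both have $f\le r$. A client has repeated levels with probability at most $b^2/(2q)$. Hence $\mathbb E\widehat R_{\mathcal M}\le1/b+b^2/(2q)\le2/b$. □
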